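\documentclass[final,1p]{elsarticle}

\usepackage{amssymb,amsthm,amsfonts,amsmath}
\usepackage[colorlinks, linkcolor=blue, citecolor=blue]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\def\rd{\mathrm{d}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\eps{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{Path-dependent Hamilton--Jacobi equations: \\
A sharp memory threshold for ergodicity and homogenization \\ of coercive Lipschitz Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the ergodic problem and periodic homogenization for first-order path-dependent Hamilton--Jacobi equations.
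The Hamiltonian is periodic and depends on the path over a window of length $h$.
In the gradient variable $s$, it is $L$-Lipschitz and coercive with a rate $\nu < L$, and it need not be convex or concave.
It is Lipschitz in the path with respect to the supremum norm, with the constant $\Lambda \|s\| + O(1)$ when the current state is kept fixed.
We show that the validity of the Lions--Papanicolaou--Varadhan theorem for this class of Hamiltonians is decided by the number $\kappa = \Lambda L h / \nu$.
If $\kappa \leq 1$, every equation of the class is ergodic and homogenizes when the period and the window shrink at the same rate.
If $\kappa < 1$, bounded correctors exist as well.
If $\kappa = 1$, they may fail to exist in dimensions two and higher.
Whenever $\kappa > 1$, ergodicity and uniform homogenization fail for an eikonal equation of the class, in every dimension.
In this case, in dimensions four and higher, there are also Bellman equations of the class with no long-time average, and ones whose rescaled solutions have no limit at the zero path.
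The positive results rest on a comparison of two solutions run on different clocks.
\end{abstract}

\begin{keyword}
Path-dependent Hamilton--Jacobi equation \sep Coinvariant derivatives \sep Ergodic problem \sep Homogenization \sep Time-delay system

\MSC[2020] 35R15 \sep 35F21 \sep 35B27 \sep 35B40 \sep 49L25
\end{keyword}

\end{frontmatter}

\section{Introduction}

This paper is concerned with two asymptotic problems, the ergodic problem and periodic homogenization, for path-dependent Hamilton--Jacobi equations with coinvariant derivatives.
These are the dynamic programming equations of deterministic control problems and differential games with delay (see the survey \cite{GL}).
For Hamiltonians that are Lipschitz in the path with respect to the supremum norm, existence and uniqueness of minimax solutions were proved by Gomoyunov, Lukoyanov, and Plaksin \cite{GLP}.
Uniqueness of continuous viscosity solutions defined via compact sets was recently proved by Gomoyunov \cite{G}.
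These results concern a bounded time interval, and the size of the Lipschitz constant plays no role in them.
We show that it is decisive over long times.

Our starting point is the theorem of Lions, Papanicolaou, and Varadhan \cite{LPV} (see also \cite{Evans}).
It states that a periodic coercive Hamiltonian without memory has an effective Hamiltonian and bounded correctors, and that the corresponding equation homogenizes.
No convexity is needed.
In the language of games, coercivity means that one player can move in any direction with some speed $\nu > 0$, so the initial state is soon forgotten.

With memory, the state is a piece of a path, and this player can only be sure of producing slow pieces.
For example, let $\nu < L$ and consider the scalar control system
\begin{equation*}
    |\dot{y}(t)| \leq \min \bigl\{ L, \max \{ \nu, |y(t) - y(t - h)| / h \} \bigr\}.
\end{equation*}
A motion that starts from rest never exceeds the speed $\nu$, whereas a motion whose history has constant velocity $L$ can keep it forever.
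Thus, the theorem of \cite{LPV} cannot hold for all the equations treated in \cite{GLP,G}.
The question is how much memory it tolerates.

We answer this question for Hamiltonians that are Lipschitz in the gradient variable $s$.
Let $L$ be this Lipschitz constant, $\nu < L$ the coercivity rate, and $h$ the length of the memory.
Let $\Lambda \|s\| + O(1)$ bound the Lipschitz constant with respect to the past in the supremum norm, the current state being fixed.
Put
\begin{equation} \label{kappa}
    \kappa := \frac{\Lambda L h}{\nu}.
\end{equation}
For any values of these four parameters and in any dimension $n$, all periodic Hamiltonians with these bounds are ergodic and homogenize if and only if $\kappa \leq 1$.
Here, homogenization refers to the scaling in which the period is $\eps$ and the memory is $\eps h$.
For $n \geq 2$, all of them have bounded correctors if and only if $\kappa < 1$ (Corollary \ref{corollary}).
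The positive results allow non-convex Hamiltonians, while all the counterexamples come from optimal control problems.
For $\kappa > 1$ and $n \geq 4$, the limits in question may fail to exist even at a single point (Theorem \ref{th_super}).

The threshold has the following origin.
Slowing a motion down by a small fraction $\alpha$ frees a velocity of size $\nu \alpha$ that can be used for corrections.
At the same time, it distorts the window of the path by up to $L h \alpha$ and hence perturbs the velocity by up to $\Lambda L h \alpha$.
For $\kappa \leq 1$, we turn this balance into a comparison of two solutions related by an explicit change of time.
For $\kappa > 1$, we construct a functional of the window that detects almost the whole distortion, so that every slowdown is amplified.

Section \ref{sec_HJ} recalls the facts about generalized solutions that we need.
Section \ref{sec_results} states the results and relates them to earlier work.
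The change of time and the slowdown functional are studied in Sections \ref{sec_time} and \ref{sec_slow}.
Section \ref{sec_proofs} contains the proofs of the theorems.

\section{Path-dependent Hamilton--Jacobi equation and generalized solutions}
\label{sec_HJ}

Fix $n \in \mathbb{N}$, $h > 0$, and $T > 0$, and put $C := C([-h, T], \R^n)$.
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm, $e_i$ for the coordinate vectors, and $x^i$ for the coordinates of $x$.
The path $x \in C$ stopped at time $t$ is denoted by $x(\cdot \wedge t)$.
A functional of $(t, x)$ is non-anticipative if it depends only on $t$ and $x(\cdot \wedge t)$.
For $L > 0$, let $Y_L(t, x)$ be the compact set of all $y \in C$ that coincide with $x$ on $[-h, t]$ and are $L$-Lipschitz on $[t, T]$.

We deal with Cauchy problems of the form
\begin{equation} \label{HJ}
    \partial_t \varphi(t, x) + G(t, x, \nabla \varphi(t, x)) = 0,
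    \quad \varphi(T, x) = \sigma(x),
\end{equation}
where $t \in [0, T)$, $x \in C$, and $\sigma \colon C \to \R$ is continuous.
The coinvariant derivatives are the coefficients in the expansion
\begin{equation*}
    \varphi(t', y) - \varphi(t, x)
    = \partial_t \varphi(t, x) (t' - t) + \langle \nabla \varphi(t, x), y(t') - x(t) \rangle + o(t' - t),
    \quad t' \to t^+,
\end{equation*}
along all Lipschitz continuations $y$ of $x$ after time $t$.
We call a Hamiltonian $G$ $L$-admissible if it is continuous, is $L$-Lipschitz in its last variable, and satisfies
\begin{equation*}
    |G(t, x, s) - G(t, y, s)| \leq \lambda_G (1 + \|s\|) \|x(\cdot \wedge t) - y(\cdot \wedge t)\|_\infty
\end{equation*}
with some number $\lambda_G$.

\begin{definition}
    A non-anticipative lower semicontinuous functional $\varphi \colon [0, T] \times C \to \R$ is an upper solution of \eqref{HJ} if $\varphi(T, \cdot) \geq \sigma$ and there is $L' > 0$ with the following property.
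    For all $0 \leq t < t' \leq T$, $x \in C$, and $s \in \R^n$, there exists $y \in Y_{L'}(t, x)$ such that
    \begin{equation} \label{upper}
        \varphi(t', y) - \varphi(t, x)
        \leq \langle s, y(t') - x(t) \rangle - \int_t^{t'} G(\xi, y, s) \, \rd \xi.
    \end{equation}
    Lower solutions are defined with upper semicontinuity and both inequalities reversed.
    A (minimax) solution is both an upper and a lower solution.
\end{definition}

We use the following known results.

\begin{theorem} \label{th_known}
    Let $G$ be $L$-admissible.
    \begin{itemize}
        \item[\rm (i)]
        Problem \eqref{HJ} has a unique solution, and one can take $L' = L$ for it.

        \item[\rm (ii)]
        No lower solution exceeds an upper solution at any point.

        \item[\rm (iii)]
        Let $G(t, x, s) = \min_{v \in P} ( \langle s, f(t, x, v) \rangle + f_0(t, x, v) )$, where $P$ is a compact subset of a Euclidean space and $(f, f_0)$ is bounded, continuous, non-anticipative, and uniformly Lipschitz in $x$.
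        Then, the solution at $(t, x)$ is the infimum of $\sigma(y) + \int_t^T f_0(\xi, y, v(\xi)) \, \rd \xi$ over measurable controls $v(\cdot)$, where $y = x$ on $[-h, t]$ and $\dot{y}(\xi) = f(\xi, y, v(\xi))$ on $[t, T]$.
    \end{itemize}
\end{theorem}

For existence, uniqueness, and (ii), see \cite[Theorem 1 and Section 4.1]{GLP}.
The choice $L' = L$ is \cite[Proposition 3]{GLP} applied to the characteristic complex $\{(v, \langle s, v \rangle - G(t, x, s)) \colon \|v\| \leq L\}$, $s \in \R^n$.
Statement (iii) is the one-player case of \cite[Theorem 7.1]{G2}.

The solution is also the unique viscosity solution in the sense of \cite{G} with the given boundary values.
Indeed, let $D_k$, $k \geq L$, be the set of $k$-Lipschitz paths with $\|x(0)\| \leq k$.
Then $Y_L(t, x) \subset D_k$ for $x \in D_k$.
Taking the gradient of a test functional as $s$ in \eqref{upper} and in its reverse and letting $t' \to t^+$, we get the viscosity inequalities on $D_k$.
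Uniqueness follows from \cite[Theorem 3.5]{G}.
So, all results below apply to both notions.

We need a local form of the comparison principle.

\begin{lemma} \label{lem_local}
    Let $\varphi$ be the solution of \eqref{HJ} with an $L$-admissible $G$.
    Let $0 \leq t_0 < t_1 \leq T$, $x_\ast \in C$, and $L' > 0$, and let $Z \subset Y_{L'}(t_0, x_\ast)$ be non-empty and closed.
    Let $\psi \colon [t_0, t_1] \times Z \to \R$ be continuous and non-anticipative.
    Suppose that, for all $t_0 \leq t < t' \leq t_1$, $x \in Z$, and $s \in \R^n$, inequality \eqref{upper} holds for $\psi$ with some $y \in Z \cap Y_{L'}(t, x)$.
    If $\varphi(t_1, \cdot) \leq \psi(t_1, \cdot)$ on $Z$, then $\varphi(t_0, \cdot) \leq \psi(t_0, \cdot)$ on $Z$.
    The same is true with these two inequalities and \eqref{upper} reversed.
\end{lemma}
\begin{proof}
    Regard $[-h, t_0]$ as the interval of histories and $t_1$ as the terminal time.
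    Choose $K \geq 0$ with $\psi \leq \varphi + K$ on $[t_0, t_1] \times Z$.
    Put $\tilde{\psi}(t, x) := \psi(t, z)$ if $x$ coincides with some $z \in Z$ on $[-h, t]$, and $\tilde{\psi}(t, x) := \varphi(t, x) + K$ otherwise.
    Since $Z$ is compact, the points of the first kind form a closed set on which $\tilde{\psi}$ is continuous.
    As $\tilde{\psi} \leq \varphi + K$, the functional $\tilde{\psi}$ is lower semicontinuous.
    It satisfies \eqref{upper} at the points of the first kind by assumption, and at the other points because $\varphi$ does.
    Hence, $\tilde{\psi}$ is an upper solution for the boundary functional $\varphi(t_1, \cdot)$, and Theorem \ref{th_known}, (ii), applies.
    The reverse statement is symmetric.
\end{proof}

\section{Main results}
\label{sec_results}

We begin with the ergodic problem and then pass to homogenization.
After that, we show that the condition on $\kappa$ cannot be relaxed and discuss related work.

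\subsection{Ergodic problem}

Let $X := C([-h, 0], \R^n)$ be the space of windows and let $\Omega \subset X$ be the set of $L$-Lipschitz windows.
The window of a path $x$ at time $t$ is $x_t(\theta) := x(t + \theta)$, $\theta \in [-h, 0]$.
Fix numbers $0 < \nu < L$ and $\Lambda \geq 0$ and define $\kappa$ by \eqref{kappa}.
Denote by $\mathcal{H}$ the class of mappings $H \colon X \times \R^n \to \R$ that satisfy the following conditions with some $M > 0$ for all $\omega$, $\omega' \in X$ and $s$, $s' \in \R^n$.
\begin{itemize}
    \item[$(A.1)$]
    $H(\omega + k, s) = H(\omega, s)$ for every $k \in \Z^n$.

    \item[$(A.2)$]
    $|H(\omega, s) - H(\omega, s')| \leq L \|s - s'\|$, \ $|H(\omega, 0)| \leq M$, \ and \ $H(\omega, s) \leq M - \nu \|s\|$.

    \item[$(A.3)$]
    $|H(\omega, s) - H(\omega', s)| \leq (M + \Lambda \|s\|) \|\omega - \omega'\|_\infty + M \|s\| \, \|\omega(0) - \omega'(0)\|$.
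\end{itemize}
The number $M$ may be arbitrarily large.
The sign in the coercivity condition corresponds to a minimizing player; the other sign is reduced to it by replacing $\varphi$ with $-\varphi$.
In this subsection, $c$ denotes constants that depend only on $n$, $h$, $\nu$, $L$, $\Lambda$, and $M$.

For $H \in \mathcal{H}$, the Hamiltonian $G(t, x, s) := H(x_t, s)$ is $L$-admissible.
Given a continuous $g \colon X \to \R$ and $\vartheta > 0$, solve \eqref{HJ} with $T = \vartheta$ and $\sigma(x) = g(x_\vartheta)$, and put $S_\vartheta g(x_0) := \varphi(0, x)$.
Put also $S_0 g := g$.
By uniqueness, $\varphi(t, x) = S_{\vartheta - t} g(x_t)$, and the operators $S_\vartheta$ form a semigroup.
They commute with addition of constants and with translations by $\Z^n$.
For $p \in \R^n$, define
\begin{equation*}
    g_p(\omega) := \langle p, \omega(0) \rangle,
    \quad u_p(\vartheta, \omega) := S_\vartheta g_p(\omega) - g_p(\omega).
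\end{equation*}
The functional $u_p(\vartheta, \cdot)$ is $\Z^n$-periodic.

We call $H$ ergodic if, for every $p$, the ratio $u_p(\vartheta, \omega) / \vartheta$ tends to a limit $\bar{H}(p)$ independent of $\omega$ as $\vartheta \to \infty$.
A corrector for $p$ is a bounded continuous functional $v \colon X \to \R$ such that, for some $\lambda \in \R$,
\begin{equation*}
    S_\vartheta (g_p + v) = g_p + v + \lambda \vartheta \quad \forall \vartheta \geq 0.
\end{equation*}
If a corrector exists, then $u_p(\vartheta, \omega) - \lambda \vartheta$ is bounded by the comparison principle.

\begin{theorem} \label{th_ergodic}
    Let $\kappa \leq 1$.
    Then, every $H \in \mathcal{H}$ is ergodic, the function $\bar{H}$ is $L$-Lipschitz, and
    \begin{equation} \label{ergodic}
        |u_p(\vartheta, \omega) - \vartheta \bar{H}(p)| \leq c (1 + \|p\|) \ln(2 + \vartheta)
        \quad \forall \vartheta \geq 0, \ \omega \in X, \ p \in \R^n.
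    \end{equation}
\end{theorem}

\begin{theorem} \label{th_sub}
    Let $\kappa < 1$ and $H \in \mathcal{H}$.
    \begin{itemize}
        \item[\rm (i)]
        If a continuous functional $g$ is $B$-Lipschitz on $\Omega$, then $S_\vartheta g$ is $c (1 + B)$-Lipschitz on $\Omega$ for all $\vartheta \geq 0$.

        \item[\rm (ii)]
        Estimate \eqref{ergodic} holds without the logarithm.
        For every $p$, there is a $\Z^n$-periodic corrector that is Lipschitz on $\Omega$.

        \item[\rm (iii)]
        If $H' \in \mathcal{H}$ has the same constant $M$ and $|H(\omega, s) - H'(\omega, s)| \leq \delta (1 + \|s\|)$ for all $\omega$ and $s$, then $|\bar{H}(p) - \bar{H}'(p)| \leq c \delta (1 + \|p\|)$ for all $p$.
    \end{itemize}
\end{theorem}

\subsection{Homogenization}

Now, let the Hamiltonian $H(t, x, \omega, s)$ depend also on slow variables $(t, x) \in [0, T] \times C$ and satisfy the following conditions.
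\begin{itemize}
    \item[$(B.1)$]
    All the mappings $H(t, x, \cdot, \cdot)$ belong to $\mathcal{H}$, with a common constant $M$.

    \item[$(B.2)$]
    $|H(t, x, \omega, s) - H(t, y, \omega, s)| \leq M (1 + \|s\|) \|x(\cdot \wedge t) - y(\cdot \wedge t)\|_\infty$.

    \item[$(B.3)$]
    For every compact set $D \subset C$, there is a non-decreasing function $\varpi_D$ with $\varpi_D(0^+) = 0$ such that $|H(t, x, \omega, s) - H(t', x, \omega, s)| \leq (1 + \|s\|) \varpi_D(|t - t'|)$ whenever $x \in D$.
\end{itemize}
Elements of $\mathcal{H}$ satisfy these conditions with $\varpi_D = 0$.
For $\eps \in (0, 1]$, put $x_t^\eps(\theta) := x(t + \eps \theta) / \eps$, $\theta \in [-h, 0]$, and let $\varphi^\eps$ be the solution of
\begin{equation} \label{HJ_eps}
    \partial_t \varphi^\eps(t, x) + H \bigl( t, x, x_t^\eps, \nabla \varphi^\eps(t, x) \bigr) = 0,
    \quad \varphi^\eps(T, x) = \sigma(x).
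\end{equation}
For $\kappa \leq 1$, let $\bar{H}(t, x, \cdot)$ be the function assigned to $H(t, x, \cdot, \cdot)$ by Theorem \ref{th_ergodic}.

A compact set $D \subset C$ is called invariant if $Y_L(t, x) \subset D$ for all $(t, x) \in [0, T] \times D$.
Every compact set $D$ lies in an invariant one, namely, in the union of these sets $Y_L(t, x)$.

\begin{theorem} \label{th_hom}
    Let $(B.1)$--$(B.3)$ hold and let $\sigma$ be continuous.
    Suppose that either $\kappa < 1$, or $\kappa = 1$ and $H$ does not depend on the slow variables.
    Then, $\bar{H}$ is $L$-admissible, and $\varphi^\eps$ converges as $\eps \to 0^+$ to the solution $\bar{\varphi}$ of \eqref{HJ} with $G = \bar{H}$, uniformly on compact subsets of $[0, T] \times C$.
    If $D$ is an invariant compact set, $\sigma$ is Lipschitz on $D$, and $\varpi_D(\Delta) = O(\sqrt{\Delta})$, then
    \begin{equation*}
        \max_{[0, T] \times D} |\varphi^\eps - \bar{\varphi}|
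        = \begin{cases}
            O(\eps^{1/3}) & \text{if } \kappa < 1, \\
            O(\eps^{1/3} |\ln \eps|^{1/3}) & \text{if } \kappa = 1.
        \end{cases}
    \end{equation*}
\end{theorem}

\subsection{Sharpness}

The Hamiltonians in the next two theorems have no slow variables.
We say that $H$ is of Bellman form if $H(x_t, s)$ is as in Theorem \ref{th_known}, (iii).

\begin{theorem} \label{th_super}
    Let $\kappa > 1$.
    \begin{itemize}
        \item[\rm (i)]
        For every $n \geq 1$, there exist $H \in \mathcal{H}$ of the form $H(\omega, s) = - a(\omega) \|s\|$ and $\omega_\ast \in \Omega$ such that, for $p = - e_1$,
        \begin{equation} \label{gap}
            \liminf_{\vartheta \to \infty} \frac{u_p(\vartheta, 0) - u_p(\vartheta, \omega_\ast)}{\vartheta} > 0.
        \end{equation}
        For this $H$ and $\sigma(x) = - x^1(T)$, no sequence $\varphi^{\eps_j}$ with $\eps_j \to 0$ converges uniformly on compact sets.

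        \item[\rm (ii)]
        For every $n \geq 4$, there exist $H \in \mathcal{H}$ of Bellman form and $\omega_\ast \in \Omega$ such that $u_{e_4}(\vartheta, \omega_\ast) / \vartheta$ has no limit as $\vartheta \to \infty$.

        \item[\rm (iii)]
        For every $n \geq 4$, there exists $H \in \mathcal{H}$ of Bellman form such that, for $\sigma(x) = x^4(T) - x^4(T / 2)$, the value $\varphi^\eps(0, 0)$ has no limit as $\eps \to 0^+$.
    \end{itemize}
\end{theorem}

\begin{theorem} \label{th_critical}
    Let $\kappa = 1$ and $n \geq 2$.
    Then, there exists $H \in \mathcal{H}$ of Bellman form, depending on $\omega$ only through $\omega(0)$ and $\omega(-h)$, such that $u_p(\vartheta, 0) - \vartheta \bar{H}(p)$ is unbounded for $p = - e_1$.
    In particular, there is no corrector for this $p$.
\end{theorem}

The five theorems give the following criterion.

\begin{corollary} \label{corollary}
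    For any $n \geq 1$, $h > 0$, $0 < \nu < L$, and $\Lambda \geq 0$, the following statements are equivalent:
    \begin{itemize}
        \item[\rm (a)] $\Lambda L h \leq \nu$;
        \item[\rm (b)] every $H \in \mathcal{H}$ is ergodic;
        \item[\rm (c)] for every $H \in \mathcal{H}$ and every continuous $\sigma$, the solutions of \eqref{HJ_eps} converge uniformly on compact sets as $\eps \to 0^+$.
    \end{itemize}
    For $n \geq 2$, every $H \in \mathcal{H}$ has correctors for all $p$ if and only if $\Lambda L h < \nu$.
\end{corollary}

\subsection{Remarks}

\begin{remark}
    For Hamiltonians without memory, one can take $\Lambda = 0$.
    Theorems \ref{th_sub} and \ref{th_hom} then reduce, for Hamiltonians Lipschitz in $s$, to the results of \cite{LPV,Evans} and to the rate $\eps^{1/3}$ of Capuzzo-Dolcetta and Ishii \cite{CI}.
    The principle that ergodicity implies homogenization was developed by Alvarez and Bardi \cite{AB}.
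    They also derived ergodicity of finite-dimensional games from bounded-time controllability by one player.
    In our setting, the current state is controllable, but the window is not.
\end{remark}

\begin{remark}
    Condition $(A.3)$ is a quantitative form of the Lipschitz condition used in \cite{GLP,G}.
    For \eqref{HJ_eps}, the constant in that condition is of order $1 / \eps$, so estimates of Gronwall type give no information in the limit.
    Theorem \ref{th_sub}, (i), replaces them.
    The examples in Theorem \ref{th_super} involve a maximum over the window, a kind of dependence that the supremum norm condition admits.
    The penalty in the proof of Theorem \ref{th_hom} is a discrete-time counterpart of the functionals from \cite{Zhou,GLP,G}.
    Its algebraic form is taken from the pathwise proof of Doob's inequality (see \cite{ABPST}), and it is used as in the extremal shift method \cite{KS}.
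\end{remark}

\begin{remark}
    Rescaling of time is a familiar device in the study of long-time behavior without memory (see, e.g., \cite{BS}).
    What is new in Section \ref{sec_time} is that the change of time has to compensate for the distortion that it causes in the memory.
    The construction of the corrector from the Lipschitz estimate is standard in weak KAM theory (cf. \cite{Fathi}).
    Oscillation on geometrically growing scales is a known obstruction to averaging, both for flows \cite{Takens} and in non-convex stochastic homogenization \cite{Ziliotto}.
    Theorem \ref{th_super} produces it in a periodic coercive Bellman equation.
    Among works with delay, Firozaly \cite{Firozaly} studied homogenization of an infinite system of pursuit equations with a reaction time and gave a counterexample for it.
    Lin, Lise, and Touzi \cite{LLT} studied ergodic control of path-dependent diffusions.
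    These works do not concern equation \eqref{HJ}.
\end{remark}

\begin{remark}
    The criterion refers to the whole class $\mathcal{H}$: a particular Hamiltonian with $\kappa > 1$ may still be ergodic.
    We do not treat superlinear growth in $s$, slow variables for $\kappa = 1$, or correctors for $\kappa = 1$ and $n = 1$.
    Nor do we claim that the logarithm in \eqref{ergodic}, the rates in Theorem \ref{th_hom}, or the dimension four in Theorem \ref{th_super} are optimal.
\end{remark}

\section{Change of time}
\label{sec_time}

In this section, $H \in \mathcal{H}$ is fixed and $\kappa$ is arbitrary.
An extension of $\omega \in X$ is a path $y$ with $y_0 = \omega$ that is $L$-Lipschitz for positive times.
It is called slow if it is $\nu$-Lipschitz for positive times.

\begin{lemma} \label{lem_basic}
    Let $g$, $g' \colon X \to \R$ be continuous, let $\omega \in X$, and let $z$ be a slow extension of $\omega$.
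    Then, with $y$ ranging over the extensions of $\omega$,
    \begin{gather}
        S_\vartheta g(\omega) - S_\vartheta g'(\omega) \leq \max_y \bigl( g(y_\vartheta) - g'(y_\vartheta) \bigr), \label{S1} \\
        \min_y g(y_\vartheta) - M \vartheta \leq S_\vartheta g(\omega) \leq g(z_\vartheta) + M \vartheta. \label{S2}
    \end{gather}
    If $\omega \in \Omega$ and $g$ is $B$-Lipschitz on $\Omega$, then, for all $\vartheta$, $a \geq 0$,
    \begin{gather}
        |S_{\vartheta + a} g(\omega) - S_\vartheta g(\omega)| \leq (M + B L) a, \label{S3} \\
        S_\vartheta g(\omega) \leq S_\vartheta g(z_a) + (2 M + B L) a. \label{S4}
    \end{gather}
    For $g = g_p$ and $B = \|p\|$, the last two inequalities hold for all $\omega \in X$.
\end{lemma}
\begin{proof}
    Inequality \eqref{S1} is Lemma \ref{lem_local} with $Z$ the set of all extensions.
    The first inequality in \eqref{S2} is \eqref{upper} with $s = 0$.
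    The second one is Lemma \ref{lem_local} with $Z = \{z\}$ and $\psi(t, z) = g(z_\vartheta) + M (\vartheta - t)$, because $\langle s, \dot{z}(t) \rangle - H(z_t, s) \geq - M$ by $(A.2)$.

    If $\omega \in \Omega$, every extension satisfies $y_a \in \Omega$ and $\|y_a - \omega\|_\infty \leq L a$.
    So, \eqref{S2} gives $|S_a g - g| \leq (M + B L) a$ on $\Omega$.
    For $g = g_p$, it gives the same bound on $X$.
    Now, \eqref{S3} follows from \eqref{S1} and the equality $S_{\vartheta + a} = S_\vartheta S_a$.
    Finally, $S_a S_\vartheta g(\omega) \leq S_\vartheta g(z_a) + M a$ by \eqref{S2}, which together with \eqref{S3} yields \eqref{S4}.
\end{proof}

The next lemma is the main tool for the positive results.

\begin{lemma} \label{lem_time}
    Let $H' \in \mathcal{H}$ have the same constant $M$, let $S'_\vartheta$ be its semigroup, and suppose that $H(\omega, s) \leq H'(\omega, s) + \delta (1 + \|s\|)$ for all $\omega$ and $s$, where $\delta \geq 0$.
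    Take $\omega$, $\omega' \in \Omega$ with $\omega(0) = \omega'(0)$.
    Let $\alpha \colon [0, \infty) \to [0, 1]$ be continuous with $\alpha(t) < 1$ for $t > 0$, and extend it by zero to negative times.
    Put
    \begin{equation*}
        \rho(t) := \max_{\theta \in [t - h, 0]} \|\omega(\theta) - \omega'(\theta)\| + L \int_{t - h}^t \alpha(\xi) \, \rd \xi,
    \end{equation*}
    where the maximum is omitted for $t \geq h$, and suppose that
    \begin{equation} \label{balance}
        (1 - \alpha(t)) (\Lambda \rho(t) + \delta) \leq \nu \alpha(t) \quad \forall t \geq 0.
    \end{equation}
    Then, for every continuous $g$ that is $B$-Lipschitz on $\Omega$ and every $\vartheta > 0$,
    \begin{equation} \label{time_main}
        S_\vartheta g(\omega) - S'_\vartheta g(\omega')
        \leq c (1 + B) \biggl( \|\omega - \omega'\|_\infty + \int_0^\vartheta \alpha(t) \, \rd t \biggr) + \delta \vartheta,
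    \end{equation}
    where $c$ depends only on $h$, $L$, and $M$.
\end{lemma}
\begin{proof}
    \textit{Step 1.}
    The function $\tau(t) := t - \int_0^t \alpha(\xi) \, \rd \xi$ is strictly increasing, and $\tau(t) = t$ for $t \leq 0$.
    To every extension $y$ of $\omega'$ to $[-h, \tau(\vartheta)]$, assign the extension $x$ of $\omega$ given by
    \begin{equation*}
        x(t) := y(\tau(t)) \quad \forall t \in [0, \vartheta].
    \end{equation*}
    This assignment is a homeomorphism onto a compact set $Z$.
    Moreover, $x$ up to time $t$ and $y$ up to time $\tau(t)$ determine each other.

    For $\theta \in [-h, 0]$, the distance from $x(t + \theta)$ to $y(\tau(t + \theta))$ does not exceed the first term of $\rho(t)$.
    Since $y$ is $L$-Lipschitz and $\tau(t + \theta) - \tau(t) - \theta = \int_{t + \theta}^t \alpha(\xi) \, \rd \xi$, the distance from $y(\tau(t + \theta))$ to $y(\tau(t) + \theta)$ does not exceed the second term.
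    Thus,
    \begin{equation} \label{mismatch}
        \|x_t - y_{\tau(t)}\|_\infty \leq \rho(t), \quad x_t(0) = y_{\tau(t)}(0).
    \end{equation}

    \textit{Step 2.}
    Write $H = (1 - \alpha(t)) H + \alpha(t) H$.
    Estimate the first summand by $(A.3)$ and \eqref{mismatch} and the second one by coercivity.
    In view of \eqref{balance}, we obtain, for all $s \in \R^n$,
    \begin{equation} \label{H_time}
        \begin{aligned}
            H(x_t, s)
            & \leq (1 - \alpha(t)) \bigl( H'(y_{\tau(t)}, s) + (M + \Lambda \|s\|) \rho(t) + \delta (1 + \|s\|) \bigr) \\
            & \quad + \alpha(t) (M - \nu \|s\|) \\
            & \leq \dot{\tau}(t) H'(y_{\tau(t)}, s) + e(t),
        \end{aligned}
    \end{equation}
    where $e(t) := M \rho(t) + M \alpha(t) + \delta$ does not depend on $s$.

    \textit{Step 3.}
    On $[0, \vartheta] \times Z$, define the continuous non-anticipative functional
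    \begin{equation*}
        \psi(t, x) := S'_{\tau(\vartheta) - \tau(t)} g(y_{\tau(t)}) + \int_t^\vartheta e(\xi) \, \rd \xi + B \rho(\vartheta).
    \end{equation*}
    Given $t < t'$, $x \in Z$, and $s$, apply \eqref{upper} to the solution associated with $H'$ on the interval $[\tau(t), \tau(t')]$.
    This provides an extension $\tilde{y}$ of $\omega'$ that agrees with $y$ up to time $\tau(t)$.
    For the corresponding $\tilde{x} \in Z$, the substitution $\xi \mapsto \tau(\xi)$ and \eqref{H_time} give
    \begin{align*}
        \psi(t', \tilde{x}) - \psi(t, x)
        & \leq \langle s, \tilde{x}(t') - x(t) \rangle - \int_t^{t'} \bigl( \dot{\tau}(\xi) H'(\tilde{y}_{\tau(\xi)}, s) + e(\xi) \bigr) \, \rd \xi \\
        & \leq \langle s, \tilde{x}(t') - x(t) \rangle - \int_t^{t'} H(\tilde{x}_\xi, s) \, \rd \xi.
    \end{align*}
    Also, $\psi(\vartheta, x) \geq g(x_\vartheta)$ by \eqref{mismatch}.
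    Hence, Lemma \ref{lem_local} yields
    \begin{equation*}
        S_\vartheta g(\omega) \leq S'_{\tau(\vartheta)} g(\omega') + \int_0^\vartheta e(t) \, \rd t + B \rho(\vartheta).
    \end{equation*}
    Put $A := \int_0^\vartheta \alpha(t) \, \rd t$.
    By \eqref{S3}, replacing $\tau(\vartheta)$ with $\vartheta$ changes the first term by at most $(M + B L) A$.
    Both $\rho(\vartheta)$ and $h^{-1} \int_0^\vartheta \rho(t) \, \rd t$ are at most $\|\omega - \omega'\|_\infty + L A$.
    This proves \eqref{time_main}.
\end{proof}

\section{Slowdown functional}
\label{sec_slow}

In this section, $\kappa > 1$.
We construct a reference motion that is slow most of the time and makes frequent short bursts at almost the maximal speed.
The bursts make a delay relative to this motion visible in the supremum norm.
The slow parts convert a loss of speed into a further delay.

Choose $\nu < \nu_1 < L_1 < L$ and $\beta \in (0, h / 4)$ such that
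\begin{equation*}
    \kappa_1 := \Lambda L_1 (h - 4 \beta) / \nu_1 > 1.
\end{equation*}
Put $h_1 := h - \beta$ and $h_2 := h - 2 \beta$, and fix $\mu > 0$ with $e^{\mu h_2} < \kappa_1$.

Take $j \in \mathbb{N}$ with $2 / (j \nu_1) \leq \beta$.
Let $a_0 \colon \R \to [\nu_1, L_1]$ be a Lipschitz function of period $1 / j$ that equals $\nu_1$ outside one short interval per period and equals $L_1$ on a non-degenerate subinterval of it.
Let $\gamma \colon \R \to \R$ solve $\dot{\gamma} = a_0(\gamma)$, $\gamma(0) = 0$.
The period of $\dot{\gamma}$ is at most $\beta / 2$.
Hence, if the intervals are short enough and $\delta > 0$ is small enough, the following properties hold.
\begin{itemize}
    \item[$(P.1)$]
    Every interval of length $\beta$ contains an interval of length $\delta$ on which $\dot{\gamma} = L_1$.

    \item[$(P.2)$]
    The set $F := \{t \colon \dot{\gamma}(t) \neq \nu_1\}$ has measure at most $\beta$ in every interval of length $h$.
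\end{itemize}
We also require that $\delta \leq \beta$ and $\Lambda L_1 \delta \leq \nu_1 - \nu$.
Define the slowdown functional
\begin{equation*}
    r(\omega) := \min \Bigl\{ L_1 \delta, \max_{\theta \in [-h, 0]} \bigl| \omega^1(\theta) - \gamma \bigl( \gamma^{-1}(\omega^1(0)) + \theta \bigr) \bigr| \Bigr\}
    \quad \forall \omega \in X.
\end{equation*}
It is $\Z^n$-periodic and satisfies
\begin{equation} \label{r_properties}
    \begin{gathered}
        |r(\omega) - r(\omega')| \leq \|\omega - \omega'\|_\infty + (L_1 / \nu_1) \|\omega(0) - \omega'(0)\|, \\
        \nu \leq a_0(\omega^1(0)) - \Lambda r(\omega) \leq L_1.
    \end{gathered}
\end{equation}

Let $y \colon [-h, \vartheta] \to \R^n$ be a Lipschitz path with $\dot{y}^1 \leq a_0(y^1)$ a.e.
Introduce its phase, its rate of delay, and, for $t \geq 0$, its recent delay:
\begin{equation*}
    \tau(t) := \gamma^{-1}(y^1(t)),
    \quad \ell(t) := 1 - \dot{\tau}(t) = 1 - \frac{\dot{y}^1(t)}{a_0(y^1(t))} \geq 0,
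    \quad m(t) := \int_{t - h_1}^t \ell(\xi) \, \rd \xi.
\end{equation*}
Put $\hat{m} := \min \{m, \delta\}$.

\begin{lemma} \label{lem_slow}
    For every such path, $r(y_t) \geq L_1 \hat{m}(t)$ for all $t \in [0, \vartheta]$.
    Suppose, in addition, that
    \begin{equation} \label{feedback}
        \dot{y}^1(t) \leq a_0(y^1(t)) - \Lambda r(y_t)
    \end{equation}
    a.e. on an interval $[t_0, t_1] \subset [0, \vartheta]$.
    Then, the following statements hold.
    \begin{itemize}
        \item[\rm (i)]
        If $m \geq A$ on $[t_0, t_0 + h_2] \cap [t_0, t_1]$, then $m(t) \geq \min \{ \delta, A e^{\mu (t - t_0 - h_2)} \}$ on $[t_0, t_1]$.

        \item[\rm (ii)]
        If $t \in [t_0, t_1]$ and $m(t) < \delta$, then
        \begin{equation*}
            \int_{t_0}^t e^{\mu (t - \xi) / 2} \ell(\xi) \, \rd \xi \leq c_1 m(t),
        \end{equation*}
        where $c_1$ depends only on $\mu$, $\beta$, and $h$.
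    \end{itemize}
\end{lemma}
\begin{proof}
    \textit{Step 1.}
    By $(P.1)$, there is $\theta \in [-h, -h_1]$ such that $\dot{\gamma} = L_1$ on $[\tau(t) + \theta, \tau(t) + \theta + \delta]$.
    Since $\tau(t + \theta) \geq \tau(t) + \theta + m(t)$, we get
    \begin{equation*}
        y^1(t + \theta) - \gamma(\tau(t) + \theta)
        = \gamma(\tau(t + \theta)) - \gamma(\tau(t) + \theta)
        \geq L_1 \hat{m}(t).
    \end{equation*}
    This proves the first assertion.

    \textit{Step 2.}
    Let $t \in [t_0 + h_2, t_1]$ be such that $m(t) < \delta$, and put $I := [t - h_2, t]$.
    We have $0 \leq \tau(t) - \tau(t - h_2) \leq h$.
    The identity $1 = \dot{\tau} + \ell$ and $(P.2)$ give
    \begin{equation*}
        \int_I \mathbf{1}_F(\tau(\xi)) \, \rd \xi
        \leq \int_{\tau(t - h_2)}^{\tau(t)} \mathbf{1}_F(\xi) \, \rd \xi + m(t)
        \leq 2 \beta.
    \end{equation*}
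    So, $a_0(y^1(\xi)) = \nu_1$ on a subset of $I$ of measure at least $h - 4 \beta$.
    On this subset, $\ell \geq \Lambda L_1 \hat{m} / \nu_1$ a.e. by \eqref{feedback} and Step 1.
    Therefore,
    \begin{equation} \label{renewal}
        m(t) \geq \kappa_1 \min_{\xi \in [t - h_2, t]} \hat{m}(\xi).
    \end{equation}

    \textit{Step 3.}
    To prove (i), we may assume that $A > 0$.
    Denote the claimed lower bound by $\phi(t)$.
    The continuous function $\hat{m} / \phi$ is at least $1$ up to time $t_0 + h_2$.
    Suppose that it takes a value $\lambda \in (0, 1)$, and let $t$ be the first time at which it does so.
    Then $t > t_0 + h_2$ and $m(t) < \delta$, and \eqref{renewal} gives
    \begin{equation*}
        \lambda \phi(t) \geq \kappa_1 \lambda \phi(t - h_2) \geq \kappa_1 e^{- \mu h_2} \lambda \phi(t).
    \end{equation*}
    This contradicts the choice of $\mu$.

    \textit{Step 4.}
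    To prove (ii), take an integer $i \geq 0$ with $t' := t - i \beta \geq t_0$ and put $A_i := \int_{t' - \beta}^{t'} \ell(\xi) \, \rd \xi$.
    Since $h_1 = h_2 + \beta$, we have $m \geq A_i$ on $[t', t' + h_2] \cap [t', t]$.
    Statement (i) on $[t', t]$ and the inequality $m(t) < \delta$ yield $A_i \leq m(t) e^{\mu (h_2 - i \beta)}$.
    It remains to multiply by $e^{\mu (i + 1) \beta / 2}$ and sum over $i$.
\end{proof}

We now use this instability to embed an uncontrolled flow into a coercive control problem.
Let $n \geq 2$ and write $y = (y^1, z)$ with $z \in \R^{n - 1}$.
Let $b \colon \R^{n - 1} \to \R^{n - 1}$ and $\chi \colon \R^{n - 1} \to [0, 1]$ be Lipschitz and $\Z^{n - 1}$-periodic, and suppose that
\begin{equation} \label{b_small}
    \|b\|_\infty^2 \leq L^2 - L_1^2, \quad b \text{ is } (\mu / 2)\text{-Lipschitz}.
\end{equation}
For a window with $\omega(0) = (\omega^1(0), z)$ and a number $K > 0$, put
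\begin{equation} \label{H_example}
    \begin{aligned}
        f(\omega) & := \bigl( a_0(\omega^1(0)) - \Lambda \chi(z) r(\omega), \, b(z) \bigr), \\
        H(\omega, s) & := \min \bigl\{ \langle s, f(\omega)\rangle, \, K - \nu \|s\| \bigr\} + K r(\omega).
    \end{aligned}
\end{equation}
By \eqref{r_properties} and \eqref{b_small}, we have $\|f\|_\infty \leq L$ and $H \in \mathcal{H}$.
This is the Bellman Hamiltonian of the system
\begin{equation} \label{system}
    \dot{y}(t) = (1 - \alpha(t)) f(y_t) + \alpha(t) v(t),
    \quad \alpha(t) \in [0, 1], \quad \|v(t)\| \leq \nu,
\end{equation}
with the running cost $K (\alpha(t) + r(y_t))$.

\begin{lemma} \label{lem_rigid}
    There is $K \geq \nu$ with the following property.
    Let $y = (y^1, z)$ be a motion of \eqref{system} whose history is Lipschitz and satisfies $\dot{y}^1 \leq a_0(y^1)$ a.e.
    Let $\chi(z(t)) = 1$ on $(t_0, t_1)$, where $t_0 \geq 0$, and let $\hat{z}$ solve $\dot{\hat{z}} = b(\hat{z})$, $\hat{z}(t_0) = z(t_0)$.
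    Then,
    \begin{equation*}
        \|\dot{z}(t) - \dot{\hat{z}}(t)\| \leq K (\alpha(t) + r(y_t)) \quad \text{for a.e. } t \in (t_0, t_1).
    \end{equation*}
\end{lemma}
\begin{proof}
    By \eqref{r_properties}, the motion satisfies $\dot{y}^1 \leq a_0(y^1)$, and \eqref{feedback} holds on $(t_0, t_1)$.
    Moreover, $\ell \geq (1 - \nu / \nu_1) \alpha$ and $\|\dot{z} - b(z)\| \leq 2 L \alpha$.
    If $m(t) < \delta$, then Gronwall's inequality and Lemma \ref{lem_slow}, (ii), give
    \begin{equation*}
        \|z(t) - \hat{z}(t)\|
        \leq 2 L \int_{t_0}^t e^{\mu (t - \xi) / 2} \alpha(\xi) \, \rd \xi
        \leq \frac{2 L c_1}{1 - \nu / \nu_1} \, m(t).
    \end{equation*}
    If $m(t) \geq \delta$, we use the bound $\|b\|_\infty \leq L$ instead.
    In both cases, $\|b(z(t)) - b(\hat{z}(t))\| \leq c_2 \hat{m}(t) \leq c_2 r(y_t) / L_1$, where $c_2$ does not depend on the motion, the interval, or $K$.
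    So, we can take $K := 2 L + c_2 / L_1$.
\end{proof}

\section{Proofs}
\label{sec_proofs}

\begin{proof}[Proof of Theorem \ref{th_ergodic}]
    \textit{Step 1.}
    Let $O_p(\vartheta)$ be the supremum of $u_p(\vartheta, \omega) - u_p(\vartheta, \omega')$ over all $\omega$, $\omega' \in \Omega$ with $\omega(0) = \omega'(0)$.
    For such a pair, we apply Lemma \ref{lem_time} with $H' = H$, $\delta = 0$, and
    \begin{equation*}
        \alpha(t) := \frac{h}{t + h}.
    \end{equation*}
    Since $\alpha(t) / (1 - \alpha(t)) = h / t$ and $\Lambda / \nu \leq 1 / (L h)$, condition \eqref{balance} follows from the inequality $\rho(t) / (L h) \leq h / t$ for $t > 0$.
    If $t \geq h$, then $\rho(t) / (L h) = \ln(1 + h / t) \leq h / t$.
    If $t < h$, we use the bound $\|\omega(\theta) - \omega'(\theta)\| \leq 2 L |\theta|$ and get
    \begin{equation*}
        \frac{\rho(t)}{L h}
        \leq 2 \Bigl( 1 - \frac{t}{h} \Bigr) + \ln \Bigl( 1 + \frac{t}{h} \Bigr)
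        \leq 2 - \frac{t}{h}
        \leq \frac{h}{t}.
    \end{equation*}
    Thus, \eqref{time_main} gives $O_p(\vartheta) \leq c (1 + \|p\|) \ln(2 + \vartheta)$.

    \textit{Step 2.}
    Let $\omega \in X$ and $\omega' \in \Omega$.
    Translating $\omega'$ by an integer vector, we may assume that $\|\omega(0) - \omega'(0)\| \leq \sqrt{n}$.
    For $a := h + \sqrt{n} / \nu$, there is a slow extension $z$ of $\omega$ with $z(a) = \omega'(0)$, and then $z_a \in \Omega$.
    By \eqref{S4},
    \begin{equation*}
        u_p(\vartheta, \omega) \leq u_p(\vartheta, z_a) + c (1 + \|p\|)
        \leq u_p(\vartheta, \omega') + O_p(\vartheta) + c (1 + \|p\|).
    \end{equation*}
    On the other hand, $y_h \in \Omega$ for every extension $y$ of $\omega$.
    So, \eqref{S1} for the operator $S_h$ and the functionals $g_p$ and $S_\vartheta g_p$ gives $u_p(\vartheta + h, \omega) \geq u_p(h, \omega) + \inf_\Omega u_p(\vartheta, \cdot)$.
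    In view of \eqref{S3}, this implies that $u_p(\vartheta, \omega) \geq \inf_\Omega u_p(\vartheta, \cdot) - c (1 + \|p\|)$.
    Consequently, the supremum $u^+(\vartheta)$ and the infimum $u^-(\vartheta)$ of $u_p(\vartheta, \cdot)$ over $X$ satisfy
    \begin{equation} \label{oscillation}
        u^+(\vartheta) - u^-(\vartheta) \leq O_p(\vartheta) + c (1 + \|p\|).
    \end{equation}

    \textit{Step 3.}
    By \eqref{S1}, the function $u^+$ is subadditive and the function $u^-$ is superadditive.
    By \eqref{S3}, $|u^\pm(\vartheta)| \leq (M + L \|p\|) \vartheta$.
    Fekete's lemma and \eqref{oscillation} show that $u^\pm(\vartheta) / \vartheta$ have a common limit $\bar{H}(p)$ and that $u^-(\vartheta) \leq \vartheta \bar{H}(p) \leq u^+(\vartheta)$.
    This proves \eqref{ergodic}.
    Finally, \eqref{S1} gives $u_p(\vartheta, \omega) - u_{p'}(\vartheta, \omega) \leq L \|p - p'\| \vartheta$, so $\bar{H}$ is $L$-Lipschitz.
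\end{proof}

\begin{proof}[Proof of Theorem \ref{th_sub}]
    (i)
    Choose $\lambda > 0$ with $\kappa e^{\lambda h} \leq (1 + \kappa) / 2$ and put $A := 1 + 2 \Lambda e^{\lambda h} / (\nu (1 - \kappa))$.
    Let $\omega$, $\omega' \in \Omega$ and $d := \|\omega - \omega'\|_\infty$.

    Suppose first that $\omega(0) = \omega'(0)$ and $A d < 1$.
    For $\alpha(t) := A d e^{- \lambda t}$, we have
    \begin{equation*}
        \Lambda \rho(t) \leq \Lambda d \, \mathbf{1}_{[0, h)}(t) + \nu \kappa e^{\lambda h} \alpha(t) \leq \nu \alpha(t).
    \end{equation*}
    Hence, Lemma \ref{lem_time} gives $S_\vartheta g(\omega) - S_\vartheta g(\omega') \leq c (1 + B) d$.
    The restriction $A d < 1$ is removed by subdividing the segment from $\omega$ to $\omega'$, which lies in $\Omega$.

    In the general case, put $a := d / \nu$ and take a slow extension $z$ of $\omega$ with $z(a) = \omega'(0)$.
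    Then $z_a \in \Omega$ and $\|z_a - \omega'\|_\infty \leq L a + d$.
    The required estimate follows from \eqref{S4} and the previous case.

    (ii)
    By (i), $O_p(\vartheta) \leq c (1 + \|p\|)$, and \eqref{oscillation} gives \eqref{ergodic} without the logarithm.

    For a continuous periodic functional $w$ on $\Omega$, extend it continuously to $X$ and put
    \begin{equation*}
        R_\vartheta w := S_\vartheta (g_p + w) - g_p - \vartheta \bar{H}(p).
    \end{equation*}
    By \eqref{S1}, the values of $R_\vartheta w$ on $\Omega$ do not depend on the extension, and the same is true on $X$ if $\vartheta \geq h$.
    Thus, $R_\vartheta$ is a monotone non-expansive semigroup on the space of continuous functions on the compact space $\Omega / \Z^n$.
    The functions $R_\vartheta 0$ are uniformly bounded and uniformly Lipschitz.
    So, $w_a := \inf_{\vartheta \geq a} R_\vartheta 0$ increases uniformly to a Lipschitz function $w$ as $a \to \infty$.
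    Monotonicity gives $R_\vartheta w_a \leq w_{a + \vartheta} \leq w$, whence $R_\vartheta w \leq w$.

    Therefore, $R_\vartheta w$ is non-increasing in $\vartheta$.
    This family is bounded by non-expansiveness and is uniformly Lipschitz by (i).
    It converges uniformly to a Lipschitz function $v$ with $R_\vartheta v = v$ on $\Omega$ for all $\vartheta$.
    The functional $R_h v$ extends $v$ to $X$.
    It is bounded, continuous, and periodic, and $R_\vartheta R_h v = R_h R_\vartheta v = R_h v$ on $X$.
    Hence, it is a corrector.

    (iii)
    Take $\omega = \omega' = 0$ and the constant function $\alpha := \delta / (\delta + \nu (1 - \kappa))$.
    Then $\Lambda \rho \leq \nu \kappa \alpha$ and $(1 - \alpha) \delta = \nu (1 - \kappa) \alpha$, so \eqref{balance} holds.
    Divide \eqref{time_main} with $g = g_p$ by $\vartheta$, let $\vartheta \to \infty$, and then interchange $H$ and $H'$.
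\end{proof}

\begin{proof}[Proof of Theorem \ref{th_hom}]
    The function $\bar{H}$ is $L$-Lipschitz in $s$.
    If $\kappa < 1$, Theorem \ref{th_sub}, (iii), shows that it inherits $(B.2)$ and $(B.3)$ up to a constant factor.
    If $\kappa = 1$, it does not depend on $(t, x)$.
    So, $\bar{H}$ is $L$-admissible; let $\lambda$ be the corresponding constant $\lambda_G$.

    Fix an invariant compact set $D$.
    By Lemma \ref{lem_local}, a change of $\sigma$ changes $\varphi^\eps$ and $\bar{\varphi}$ on $[0, T] \times D$ by at most its maximum modulus on $D$.
    Hence, it suffices to consider $\sigma$ that is $B$-Lipschitz on $D$ with some $B \geq 1$.
    Put $\eta_\eps := \eps$ if $\kappa < 1$.
    Put $\eta_\eps := \eps \ln(2 + T / \eps)$ and $\varpi_D := 0$ if $\kappa = 1$.
    Below, $c$ may depend also on $T$.

    \textit{Step 1.}
    We claim that, for all small $\Delta > 0$ and all $t \in [0, T - \Delta]$, $x \in D$, and $s \in \R^n$, there is $y \in Y_L(t, x)$ such that
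    \begin{equation} \label{approximate}
        \varphi^\eps(t + \Delta, y) - \varphi^\eps(t, x)
        \leq \langle s, y(t + \Delta) - x(t) \rangle - \Delta \bar{H}(t, x, s) + (1 + \|s\|) \eta,
    \end{equation}
    where $\eta := c (\eta_\eps + \Delta \varpi_D(\Delta))$.

    Put $\delta := \varpi_D(\Delta)$ and $H^\pm(\omega, s') := H(t, x, \omega, s') \pm \delta (1 + \|s'\|)$.
    If $\kappa < 1$, fix $\delta_0 \in (0, \nu)$ with $\Lambda (L + \delta_0) h < \nu - \delta_0$ and require that $\delta \leq \delta_0$.
    Then, $H^\pm$ and $H(t, x, \cdot, \cdot)$ satisfy $(A.1)$--$(A.3)$ with $\nu - \delta_0$, $L + \delta_0$, $\Lambda$, and $M + \delta_0$, and Theorem \ref{th_sub} applies to them.

    Let $S^-_\vartheta$ be the semigroup of $H^-$.
    By scaling, the functional
    \begin{equation*}
        \psi(\xi, y) := \eps S^-_{(t + \Delta - \xi) / \eps} g_s(y_\xi^\eps)
    \end{equation*}
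    is the solution for the Hamiltonian $H^-(y_\xi^\eps, \cdot)$ and the boundary functional $\langle s, y(t + \Delta) \rangle$ at time $t + \Delta$.
    Theorems \ref{th_ergodic} and \ref{th_sub} give
    \begin{equation*}
        \psi(t, x) \geq \langle s, x(t) \rangle + \Delta \bar{H}(t, x, s) - (1 + \|s\|) \eta.
    \end{equation*}
    By $(B.2)$ and $(B.3)$, we have $H^- \leq H(\xi, y, \cdot, \cdot)$ for $\xi \in [t, t + \Delta]$ and $y \in Y_L(t, x)$.
    So, on this set, $\varphi^\eps$ satisfies \eqref{upper} for the Hamiltonian $H^-(y_\xi^\eps, \cdot)$.
    Lemma \ref{lem_local} yields
    \begin{equation*}
        \psi(t, x) + \min_{y \in Y_L(t, x)} \bigl( \varphi^\eps(t + \Delta, y) - \langle s, y(t + \Delta) \rangle \bigr) \leq \varphi^\eps(t, x),
    \end{equation*}
    and \eqref{approximate} follows.

    The same argument with $H^+$ proves the reverse inequality, with $- \eta$ in place of $\eta$, for another $y \in Y_L(t, x)$.
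    Both inequalities hold for $\bar{\varphi}$ as well, by the definition of a solution and $(B.3)$ for $\bar{H}$.

    \textit{Step 2.}
    Fix a large $N \in \mathbb{N}$.
    For $d \in \R^n$ and $m \geq 0$, put
    \begin{equation*}
        W(d, m) := \bigl( N^{-1} + 2 (m - \|d\|)^2 + 2 \|d\|^2 \bigr)^{1/2} \geq \max \{ m, N^{-1/2} \}.
    \end{equation*}
    Let $\|d\| \leq m$, take a unit vector $e$ with $d = \|d\| e$, and put $q(d, m) := (4 d - 2 m e) / W(d, m)$.
    Then $\|q(d, m)\| \leq 2$.
    For $d' \in \R^n$ and $m' := \max \{m, \|d'\|\}$, we have
    \begin{align*}
        W(d', m')^2 \leq W(d', m)^2
        & = N^{-1} + 2 m^2 - 4 m \|d'\| + 4 \|d'\|^2 \\
        & \leq W(d, m)^2 + \langle 8 d - 4 m e, d' - d \rangle + 4 \|d' - d\|^2.
    \end{align*}
    By concavity of the square root,
    \begin{equation} \label{penalty}
        W(d', m') \leq W(d, m) + \langle q(d, m), d' - d \rangle + 2 \sqrt{N} \|d' - d\|^2.
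    \end{equation}

    \textit{Step 3.}
    Let $(\varphi_1, \varphi_2)$ be the pair $(\varphi^\eps, \bar{\varphi})$ in either order.
    Fix $(t_0, x_\ast) \in [0, T) \times D$ and put
    \begin{equation*}
        \Delta := (T - t_0) / N,
        \quad t_i := t_0 + i \Delta,
        \quad A_i := B (1 + 3 \lambda \Delta)^{N - i} \leq B e^{3 \lambda T}.
    \end{equation*}
    We construct $x$, $y \in Y_L(t_0, x_\ast)$ step by step.
    When they are known up to time $t_i$, define
    \begin{gather*}
        d_i := x(t_i) - y(t_i), \quad m_i := \max_{j \leq i} \|d_j\|, \quad W_i := W(d_i, m_i), \\
        \Phi_i := \varphi_1(t_i, x) - \varphi_2(t_i, y) - A_i W_i.
    \end{gather*}
    Note that $\|x(\cdot \wedge t_i) - y(\cdot \wedge t_i)\|_\infty \leq W_i + L \Delta$.
    For $i < N$, take $s := A_{i + 1} q(d_i, m_i)$, so that $1 + \|s\| \leq 3 A_{i + 1}$.
    Continue $y$ according to \eqref{approximate} for $\varphi_2$, and continue $x$ according to the reverse inequality for $\varphi_1$.
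    We have $\|d_{i + 1} - d_i\| \leq 2 L \Delta$ and
    \begin{equation*}
        |\bar{H}(t_i, x, s) - \bar{H}(t_i, y, s)| \leq 3 \lambda A_{i + 1} (W_i + L \Delta).
    \end{equation*}
    Subtracting the inequalities for $\varphi_1$ and $\varphi_2$ and using \eqref{penalty}, we obtain
    \begin{equation*}
        \Phi_{i + 1} \geq \Phi_i - A_{i + 1} \bigl( 8 L^2 \sqrt{N} \Delta^2 + 3 \lambda L \Delta^2 + 6 \eta \bigr).
    \end{equation*}
    Since $\Phi_N = \sigma(x) - \sigma(y) - B W_N \leq B L \Delta$ and $W_0 = N^{-1/2}$, summation gives
    \begin{equation*}
        |\varphi^\eps(t_0, x_\ast) - \bar{\varphi}(t_0, x_\ast)|
        \leq c B \bigl( N^{-1/2} + N \eta_\eps + \varpi_D(T / N) \bigr).
    \end{equation*}
    The choice $N := \lceil \eta_\eps^{-2/3} \rceil$ proves both the convergence and the rates.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_super}]
    We use the notation of Section \ref{sec_slow} and put $\omega_\ast(\theta) := \gamma(\theta) e_1$, $\theta \in [-h, 0]$.
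    All solutions below are computed by Theorem \ref{th_known}, (iii).

    (i)
    Let $a(\omega) := a_0(\omega^1(0)) - \Lambda r(\omega)$.
    By \eqref{r_properties}, the Hamiltonian $- a(\omega) \|s\|$ belongs to $\mathcal{H}$.
    For $p = - e_1$ and $\omega(0) = 0$, the number $- u_p(\vartheta, \omega)$ is the supremum of $y^1(\vartheta)$ over the extensions of $\omega$ with $\|\dot{y}(t)\| \leq a(y_t)$.
    The path $\gamma e_1$ is such an extension of $\omega_\ast$, since $r$ vanishes along it.
    Hence, $u_p(\vartheta, \omega_\ast) \leq - \gamma(\vartheta)$.

    For a motion with the zero history, $\ell = 1$ on $[-h, 0]$, so $m \geq \beta \geq \delta$ on $[0, h_2]$.
    Lemma \ref{lem_slow}, (i), gives $m(t) \geq \delta$ for all $t \geq h_2$.
    Therefore, $\int_0^\vartheta \ell(t) \, \rd t \geq \delta \lfloor \vartheta / h \rfloor$, and
    \begin{equation*}
        u_p(\vartheta, 0) - u_p(\vartheta, \omega_\ast)
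        \geq \gamma(\vartheta) - \gamma(\vartheta - \delta \lfloor \vartheta / h \rfloor)
        \geq \nu_1 \delta \lfloor \vartheta / h \rfloor.
    \end{equation*}
    This proves \eqref{gap}.

    Let $x^{[\eps]} \in C$ equal $\eps \omega_\ast(t / \eps)$ on $[- \eps h, 0]$ and be constant on each side of this interval.
    Then $x^{[\eps]} \to 0$ in $C$, whereas
    \begin{equation*}
        \varphi^\eps(0, 0) - \varphi^\eps(0, x^{[\eps]}) = \eps \bigl( u_p(T / \eps, 0) - u_p(T / \eps, \omega_\ast) \bigr)
    \end{equation*}
    has a positive lower limit.
    This excludes uniform convergence of any sequence $\varphi^{\eps_j}$ on compact sets.

    (ii)
    Take a smooth $1$-periodic function $\phi \colon \R \to [0, 1]$ that is supported in $\Z + [9/20, 11/20]$ and satisfies $\phi(1/2) = 1$.
    For $|z^1| \leq 1/4$, put
    \begin{equation*}
        b(z) := \eta \biggl( - \Bigl( z^1 + \frac{1}{4} \Bigr)^2, \ \frac{1}{10} \Bigl( z^1 + \frac{1}{4} \Bigr), \ \phi(z^2) + \frac{\phi'(z^2)}{10}, \ 0, \ldots, 0 \biggr).
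    \end{equation*}
    Extend the first two components to Lipschitz $1$-periodic functions of $z^1$ proportional to $\eta$, and keep the formulas for the others.
    Choose $\eta > 0$ so small that \eqref{b_small} holds and $h \|b\|_\infty \leq 1/40$.

    Let $Q$ be the closed set of all $z$ for which both $z^1$ and $z^2$ are within $1/20$ of integers.
    Consider the orbit $\hat{z}$ of $b$ that starts at time $0$ from $\zeta \in Q$.
    After an integer translation, $|\zeta^1|$, $|\zeta^2| \leq 1/20$.
    With $k := \zeta^1 + 1/4 \in [1/5, 3/10]$, differentiation shows that
    \begin{equation} \label{orbit}
        \begin{gathered}
            \hat{z}^1(t) + \frac{1}{4} = \frac{k}{1 + \eta k t},
            \quad \hat{z}^2(t) = \zeta^2 + \frac{\ln(1 + \eta k t)}{10}, \\
            \hat{z}^3(t) - \zeta^3 = P_\zeta(t) := \frac{1 + \eta k t}{k} \, \phi(\hat{z}^2(t)) \geq 0.
        \end{gathered}
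    \end{equation}
    Put $\vartheta_j := 4 (e^{5 j} - 1) / \eta$, $j \in \mathbb{N}$.
    For $\zeta = 0$, we have $\hat{z}^2(\vartheta_j) = j / 2$.
    So, $P_0(\vartheta_j) = 4 + \eta \vartheta_j$ for odd $j$, and $P_0(\vartheta_j) = 0$ for even $j$.

    Define $H$ by \eqref{H_example} with $\chi := 1$ and with $K$ from Lemma \ref{lem_rigid}.
    Recall that $y^4 = z^3$.
    By this lemma, every motion with the history $\omega_\ast$ satisfies
    \begin{equation*}
        z^3(\vartheta) + K \int_0^\vartheta (\alpha(t) + r(y_t)) \, \rd t \geq P_0(\vartheta).
    \end{equation*}
    Equality holds for $\alpha = 0$, since the motion is then $(\gamma, \hat{z})$.
    Hence, $u_{e_4}(\vartheta, \omega_\ast) = P_0(\vartheta)$, and the ratio $u_{e_4}(\vartheta, \omega_\ast) / \vartheta$ has both $0$ and $\eta$ as limit points.

    (iii)
    Keep $b$ and $K$, but choose $\chi$ such that $\chi = 1$ outside $Q$ and $\chi(z) = 0$ if $|z^1|$, $|z^2| \leq 1/40$.
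    For $\eps_j := T / (2 \vartheta_j)$, rescaling gives
    \begin{equation} \label{value}
        \varphi^{\eps_j}(0, 0) = \eps_j \inf \biggl( z^3(2 \vartheta_j) - z^3(\vartheta_j) + K \int_0^{2 \vartheta_j} (\alpha(t) + r(y_t)) \, \rd t \biggr),
    \end{equation}
    where the infimum is over the motions of \eqref{system} with the zero history.

    Let $j$ be odd and take $\alpha = 0$.
    Then $z$ is the orbit of $b$ from the origin, and $\chi(z(t)) = 0$ on $[0, h]$.
    Therefore, $y^1 = \gamma$ on $[0, h]$.
    By uniqueness of motions, $y^1(t) = \gamma(t)$ and $r(y_t) = 0$ for all $t \geq h$.
    Further, $P_0(2 \vartheta_j) = 0$, because
    \begin{equation*}
        z^2(2 \vartheta_j) - j / 2 = \ln(2 - e^{-5 j}) / 10 \in (1/20, 1/10).
    \end{equation*}
    Thus, the infimum in \eqref{value} is at most $- \eta \vartheta_j + K L_1 \delta h$.
    The upper limit of $\varphi^{\eps_j}(0, 0)$ along odd $j$ is therefore at most $- \eta T / 2$.

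    Let $j$ be even.
    For $\zeta \in Q$ and $t \leq \vartheta_j$, formulas \eqref{orbit} give
    \begin{equation*}
        \hat{z}^2(t) \leq j / 2 + 1/20 + \ln(6/5) / 10 < j / 2 + 9/20.
    \end{equation*}
    If $\phi(\hat{z}^2(t)) \neq 0$, it follows that $\hat{z}^2(t) \leq j / 2 - 9/20$, and so $1 + \eta k t \leq e^{5 j - 4}$.
    Hence,
    \begin{equation} \label{P_small}
        P_\zeta(t) \leq 5 e^{5 j - 4} \leq 1 + \eta \vartheta_j / 40 \quad \forall \zeta \in Q, \ t \in [0, \vartheta_j].
    \end{equation}

    Now, take any motion and put $J(t) := \dot{z}^3(t) + K (\alpha(t) + r(y_t))$.
    The expression under the infimum in \eqref{value} is at least the integral of $J$ over $[\vartheta_j, 2 \vartheta_j]$.
    At a.e. time with $z(t) \in Q$, we have $J(t) \geq 0$, since $b^3 = 0$ on $Q$ and $K \geq \nu$.
    The remaining times in $(0, 2 \vartheta_j)$ form an open set.
    Each of its components $(t_0, t_1)$ begins at a point $\zeta := z(t_0) \in Q$, and Lemma \ref{lem_rigid} gives $J(t) \geq \dot{P}_\zeta(t - t_0)$ a.e. on it.

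    A component with $t_0 \geq \vartheta_j$ contributes at least $P_\zeta(t_1 - t_0) \geq 0$ to the integral.
    At most one component contains $\vartheta_j$, and it contributes at least $- P_\zeta(\vartheta_j - t_0)$.
    By \eqref{P_small}, the infimum in \eqref{value} is at least $- 1 - \eta \vartheta_j / 40$.
    So, the lower limit of $\varphi^{\eps_j}(0, 0)$ along even $j$ is at least $- \eta T / 80 > - \eta T / 2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_critical}]
    \textit{Step 1.}
    Put $\varsigma := \nu / L$, $k := \sqrt{\varsigma^{-2} - 1}$, and $w := - e_1 + k e_2$.
    Then $\|w\| = 1 / \varsigma$ and $\Lambda = \varsigma / h$.
    Define
    \begin{align*}
        r_0(\omega) & := \min \bigl\{ \nu h, \, |L h - \omega^1(0) + \omega^1(-h)| \bigr\}, \\
        q(\omega) & := \min \bigl\{ L - \nu, \, (32 k / h) \operatorname{dist}(\omega^2(0), \Z) \bigr\}, \\
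        f(\omega) & := (L - q(\omega)) e_1 + \Lambda \varsigma r_0(\omega) w.
    \end{align*}
    Since $\Lambda r_0 \leq \varsigma \nu \leq \varsigma (L - q)$, we have
    \begin{equation*}
        \|f\|^2 = (L - q)^2 - 2 (L - q) \Lambda \varsigma r_0 + \Lambda^2 r_0^2 \leq L^2.
    \end{equation*}
    Hence, $H(\omega, s) := \min \{ \langle s, f(\omega) \rangle, - \nu \|s\| \}$ belongs to $\mathcal{H}$.
    It is the Bellman Hamiltonian of system \eqref{system} with this $f$ and without running cost.

    For a motion $y$, put $\ell := L - \dot{y}^1 \geq 0$.
    For $p = - e_1$, the number $u_p(\vartheta, \omega) + L \vartheta$ is the infimum of $\int_0^\vartheta \ell(t) \, \rd t$ over the motions with the history $\omega$.
    Since $t \mapsto L t e_1$ is a motion, Theorem \ref{th_ergodic} gives $\bar{H}(p) = - L$.

    Suppose that $u_p(\vartheta, 0) + L \vartheta$ is bounded.
    The velocity sets of \eqref{system} are convex and compact, so motions with the zero history form a compact set for locally uniform convergence.
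    Therefore, there is such a motion on $[-h, \infty)$ with $\int_0^\infty \ell(t) \, \rd t < \infty$.
    We show that this is impossible.

    \textit{Step 2.}
    From \eqref{system} and the inequality $L + \langle w, v \rangle \geq 0$ for $\|v\| \leq \nu$, we get, for a.e. $t > 0$,
    \begin{gather}
        \ell(t) \geq (1 - \alpha(t)) \bigl( q(y_t) + \Lambda \varsigma r_0(y_t) \bigr) + \alpha(t) (L - \nu), \label{crit_1} \\
        \ell(t) + k \dot{y}^2(t) = L + \langle w, \dot{y}(t) \rangle \geq (1 - \alpha(t)) r_0(y_t) / h. \label{crit_2}
    \end{gather}
    In particular, $\ell(t) \geq q(y_t)$ and $\ell(t) \geq (L - \nu) \alpha(t)$.
    As $y^2$ is Lipschitz and $q(y_t)$ is integrable, $y^2(t)$ tends to an integer.
    By periodicity, we may assume that this integer is zero.
    Also, $R(t) := \int_{t - h}^t \ell(\xi) \, \rd \xi \to 0$.
    Thus, for a.e. large $t$, we have $r_0(y_t) = R(t)$ and $k |y^2(t)| \leq h \ell(t) / 32$.

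    Consider the function
    \begin{equation*}
        E(t) := \int_{t - h}^t \Bigl( 1 - \frac{t - \xi}{h} \Bigr) \ell(\xi) \, \rd \xi + k y^2(t).
    \end{equation*}
    It tends to zero.
    By \eqref{crit_2}, for a.e. large $t$, we have $\dot{E} = \ell - R / h + k \dot{y}^2 \geq - \alpha R / h \geq - c \ell R$, where $c := 1 / (h (L - \nu))$.

    \textit{Step 3.}
    Fix a large $t$ and put
    \begin{equation*}
        A := \sup_{t_0 \geq t} \int_{t_0}^{t_0 + h/2} \ell(\xi) \, \rd \xi,
        \quad I := \int_{t - h}^\infty \ell(\xi) \, \rd \xi.
    \end{equation*}
    On $[t, t + h]$, we have $R \leq I$, and the integral of $\ell$ is at most $2 A$.
    On $[t + h, \infty)$, we have $R \leq 2 A$.
    Consequently,
    \begin{equation*}
        E(t') \leq c \int_t^\infty \ell(\xi) R(\xi) \, \rd \xi \leq 4 c A I \quad \forall t' \geq t.
    \end{equation*}
    On the other hand, for $t_0 \geq t$ and a.e. $t' \in [t_0 + h/2, t_0 + 3h/4]$,
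    \begin{equation*}
        E(t') \geq \frac{1}{4} \int_{t_0}^{t_0 + h/2} \ell(\xi) \, \rd \xi - \frac{h}{32} \ell(t').
    \end{equation*}
    Averaging over $t'$ and taking the supremum over $t_0$, we arrive at $A / 4 - A / 8 \leq 4 c A I$.
    Since $I \to 0$ as $t \to \infty$, it follows that $A = 0$ for large $t$.

    Let $t_\ast$ be the least time such that $\ell = 0$ a.e. on $[t_\ast, \infty)$.
    Then $t_\ast \geq 0$, because $\ell = L$ on $[-h, 0]$.
    By \eqref{crit_1}, both $\alpha(t)$ and $r_0(y_t)$ vanish for a.e. $t > t_\ast$.
    By continuity, $R(t_\ast) = 0$.
    So, $\ell = 0$ a.e. on $[t_\ast - h, t_\ast]$, which contradicts the choice of $t_\ast$.
\end{proof}

\end{document}
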